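# Variational inequalities on Clarke regular subsets of Riemannian manifolds with a weak pole or a weak core

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the variational inequality problem for a continuous vector field is solvable on every compact Clarke regular set with a weak pole in a complete finite-dimensional Riemannian manifold. Such a set need not be locally convex, or even an L-retract. More generally, the pole may be replaced by a weak core of nonzero Euler characteristic. A weak core is a compact prox-regular subset to which each point of the set is joined by a unique shortest geodesic, which lies in the set. The field may be upper semicontinuous with compact acyclic values. For coercive fields the set may be closed and unbounded, with no curvature assumption.

*Keywords:* Variational inequalities; Riemannian manifold; Weak pole; Clarke regularity; Euler characteristic

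## 1. Introduction

By the Hartman–Stampacchia theorem, the variational inequality problem for a continuous map on a compact convex subset of $\mathbb R^n$ has a solution. Németh [1] extended this to Hadamard manifolds and asked what happens on general Riemannian manifolds. Li, Li, Liou and Yao [2, Theorem 4.2] proved existence on compact *locally convex* sets with a weak pole in their relative interior. Li and Yao [3] admitted set-valued fields with compact convex values; see also [4, Proposition 2.10]. For unbounded sets, these papers require both coerciveness and that bounded parts of the set be covered by compact locally or weakly convex sets.

Nonconvex sets have been treated in the theory of equilibria of tangent fields. There are results for epi-Lipschitz sets [5,6] and for neighborhood retracts, with tangent cones that in general depend on the retraction [7]. On manifolds, the closest result known to us is that of Hosseini and Pouryayevali [8] for compact L-retracts. These are the sets $A$ admitting a neighborhood retraction $r$ with $d(r(x),x)\le L\,d(x,A)$. When such a set is Clarke regular and has nonzero Euler characteristic, this theory yields solutions of the variational inequality problem. Like the proof in [2], it relies on a well-behaved retraction onto the set.

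In the present paper we show that, in the presence of a weak pole, Clarke regularity alone can replace local convexity, and the pole may lie anywhere in the set (Corollary 4.1). This is a special case of an existence theorem for compact regular sets with a *weak core* of nonzero Euler characteristic and upper semicontinuous fields with compact acyclic values (Theorem 4.2). That theorem also covers all compact locally convex sets of nonzero Euler characteristic. For unbounded sets we need a coerciveness condition, but no convex covers (Theorem 4.3). Our results do not contain those for L-retracts, which require no core. On the other hand, they apply to sets that are not L-retracts, already in $\mathbb R^3$ (Example 4.3). We also show that none of the three assumptions (regularity, a weak core, nonzero Euler characteristic) can be omitted.

The main step, carried out in Section 3, is to prove that the unit normals to the set along each geodesic issuing from the core form an acyclic space. In Section 4 we use the space of all these normals in place of a smooth boundary. Comparing a field with the outward normals is a classical idea, applied to epi-Lipschitz sets in [6]. The use of the Vietoris theorem for set-valued maps goes back to Eilenberg and Montgomery [9].

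## 2. Preliminaries

Throughout, $M$ is a complete connected smooth Riemannian manifold of dimension $n\ge1$ with distance $d$, and $A\subseteq M$ is nonempty and closed. We write $\Gamma^A_{x,y}$ for the set of geodesics $\gamma:[0,1]\to M$ from $x$ to $y$ that lie in $A$.

We recall two notions from [2]. The set $A$ is *locally convex* if each of its points is the center of an open ball $B$ such that any two points of $A\cap B$ are joined by a unique minimal geodesic, which lies in $A\cap B$. A point $o\in A$ is a *weak pole* of $A$ if every $x\in A$ is joined to $o$ by a unique minimal geodesic, which lies in $A$.

The *tangent cone* $T_A(x)$ at $x\in A$ consists of the limits of sequences $s_k^{-1}\exp_x^{-1}x_k$, where $x_k\in A$, $x_k\to x$ and $s_k\downarrow0$. The *normal cone* is its polar,
$$N_A(x)=\{\xi\in T_xM:\langle\xi,w\rangle\le0\text{ for each }w\in T_A(x)\}.$$
It is closed and convex.

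**Definition 2.1.** The set $A$ is *(Clarke) regular at* $x\in A$ if the relations $x_k\in A$, $\xi_k\in N_A(x_k)$ and $(x_k,\xi_k)\to(x,\xi)$ in $TM$ imply $\xi\in N_A(x)$. It is *regular* if it is regular at each of its points.

This is [10, Definition 6.4], and it is invariant under diffeomorphisms. The next lemma is [10, Corollary 6.30 and Theorem 6.14], read in a chart.

**Lemma 2.1.** *Let $A$ be regular at $x$.*

(i) *$T_A(x)$ is the polar of $N_A(x)$; in particular, it is convex.*

(ii) *Let $F$ be a smooth map from a Euclidean space to $M$ with $F(0)=x$, and put $J=dF(0)$. If $J^*\xi\ne0$ for each nonzero $\xi\in N_A(x)$, then $F^{-1}(A)$ is regular at $0$, with normal cone $J^*N_A(x)$.*

We denote by $H^*$ Čech cohomology with rational coefficients. A nonempty compact space is *acyclic* if it has the cohomology of a point. Compact contractible spaces are acyclic. For the following facts, see [11, Chapter 6].

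**Lemma 2.2.** *For compact metrizable spaces the following hold.*

(i) (Vietoris–Begle) *A continuous map $\alpha:X\to Y$ all of whose fibers are acyclic induces an isomorphism $H^*(Y,Y_0)\to H^*(X,\alpha^{-1}Y_0)$ for each closed, possibly empty, $Y_0\subseteq Y$.*

(ii) (Excision) *$H^*(X_1\cup X_2,X_2)\cong H^*(X_1,X_1\cap X_2)$ for closed subsets $X_1,X_2$.*

(iii) (Continuity) *The cohomology of the intersection of a decreasing family of compact sets is the direct limit of their cohomologies.*

**Lemma 2.3.** (i) *The unit vectors of a closed convex cone in $\mathbb R^n$ that is not a linear subspace form a nonempty contractible set.*

(ii) *Let $C(t)\subseteq\mathbb R^n$, $t\in[a,b]$, be a family of closed convex cones with closed graph. Put $X=\{(t,\xi):\xi\in C(t),\ \|\xi\|=1\}$, and let $X_b$ be the part of $X$ where $t=b$. Then $H^*(X,X_b)=0$ under either of the following conditions:*

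(C1) *$\operatorname{dist}(\xi,C(t))\le\frac12$ whenever $a\le s\le t\le b$ and $\xi\in C(s)$ is a unit vector;*

(C2) *no $C(t)$ is a linear subspace.*

**Proof.** (i) Choose a unit vector $\eta$ in the cone such that $-\eta$ is not in the cone. Normalizing $(1-\lambda)\xi+\lambda\eta$, $0\le\lambda\le1$, gives a contraction.

(ii) Under (C2), both $X_b$ and $X$ are acyclic, by (i) and Lemma 2.2(i) applied to $X\to[a,b]$.

Assume (C1), and consider the compact space
$$W=\{(s,\xi,\lambda,\eta):(s,\xi)\in X,\ \lambda\in[0,1],\ \eta\in C(s+\lambda(b-s)),\ \|\eta-\xi\|\le\tfrac12\}.$$
Let $W_b$ and $W^1$ be its parts where $s=b$ and $\lambda=1$, respectively. The projections $W\to X\times[0,1]$ and $W^1\to X\times\{1\}$ have nonempty convex fibers. By Lemma 2.2(i), the restriction $H^*(W,W_b)\to H^*(W^1,W^1\cap W_b)$ is therefore an isomorphism. The map
$$\beta:(W,W_b)\to(X,X_b),\qquad \beta(s,\xi,\lambda,\eta)=(s+\lambda(b-s),\eta/\|\eta\|),$$
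sends $W^1$ into $X_b$, so $\beta^*=0$ on $H^*(X,X_b)$. But $\beta^*$ is injective, because $(s,\xi)\mapsto(s,\xi,0,\xi)$ is a right inverse of $\beta$. Hence $H^*(X,X_b)=0$. □

## 3. Variational inequality problems and normal cones

We call a set-valued vector field $V$ on $A$ *admissible* if it is upper semicontinuous and each $V(x)\subseteq T_xM$ is compact and acyclic. Its graph over any compact subset of $A$ is then compact. Continuous single-valued fields are admissible, and so are upper semicontinuous fields with nonempty compact convex values.

The problem studied in [2–4] is to find $x\in A$ and $v\in V(x)$ such that
$$\langle v,\dot\gamma(0)\rangle\ge0\quad\text{for each }y\in A\text{ and each }\gamma\in\Gamma^A_{x,y}.\tag{3.1}$$
A nonconvex set may contain few geodesics, so we shall solve the more demanding problem of finding $x\in A$ and $v\in V(x)$ such that
$$-v\in N_A(x).\tag{3.2}$$

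**Proposition 3.1.** *Every solution of (3.2) solves (3.1). If $A$ is locally convex, then $A$ is regular and the two problems are equivalent.*

**Proof.** The first assertion holds because $\dot\gamma(0)\in T_A(x)$ for $\gamma\in\Gamma^A_{x,y}$. Let $A$ be locally convex, and let $B$ be a sufficiently small open ball about one of its points. For $x,y\in A\cap B$ the minimal geodesic from $x$ to $y$ lies in $A$. Hence, for $x\in A\cap B$,
$$N_A(x)=\{\xi:\langle\xi,\exp_x^{-1}y\rangle\le0\text{ for each }y\in A\cap B\}.$$
This gives the equivalence. It also gives regularity, since $\exp_x^{-1}y$ is continuous in $x$. □

Let $K\subseteq A$ be nonempty and compact. Put
$$f=d(\cdot,K),\qquad S=\{\theta\in N_K(p):p\in K,\ \|\theta\|=1\}\subseteq TM,\qquad\gamma_\theta(t)=\exp(t\theta).$$
A *segment to* $x\notin K$ is a unit speed geodesic of length $f(x)$ from a point of $K$ to $x$.

**Definition 3.1.** The set $K$ is a *weak core* of $A$ if

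(a) there is $\varepsilon>0$ such that $f(\gamma_\theta(\varepsilon))=\varepsilon$ for each $\theta\in S$;

(b) for each $x\in A\setminus K$ the segment to $x$ is unique and lies in $A$.

**Remark 3.1.** Condition (a) is the exterior ball form of prox-regularity, or positive reach. By the tubular neighborhood theorem it holds for compact smooth submanifolds without boundary. In particular, $\{o\}$ is a weak core exactly when $o$ is a weak pole.

Condition (a) also holds for every compact locally convex $K$, so such a set is a weak core of itself. To see this, let $\theta\in S$ be based at $p$, put $z=\gamma_\theta(\varepsilon)$, and suppose that $q\in K$ satisfies $d(z,q)<\varepsilon$. For small $\varepsilon$, chosen independently of $\theta$ by compactness, the minimal geodesic $c$ from $p$ to $q$ lies in $K$ and $d^2(z,c(\cdot))$ is convex. The derivative of this function at $0$ is $-2\varepsilon\langle\theta,\dot c(0)\rangle\ge0$. Thus $d(z,q)\ge d(z,p)=\varepsilon$, a contradiction.

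For the rest of this section, $K$ is a weak core of $A$. The initial velocity of any segment belongs to $S$, because its initial point minimizes over $K$ the distance from the nearby points of the segment. Thus $S$ consists of the unit vectors $\theta$ based in $K$ with $f(\gamma_\theta(\varepsilon))=\varepsilon$, and $S$ is compact.

Shortest curves have no corners, so a proper initial part of a segment is the only segment to its endpoint. By (a) and (b), segments to the points of
$$M_1=A\cup\{f<\varepsilon\}$$
outside $K$ are therefore unique. If $\gamma_\theta|_{[0,t]}$ is the segment to $x\in M_1\setminus K$, set
$$\pi(x)=\gamma_\theta(0),\qquad u(x)=t\theta,\qquad e(x)=\dot\gamma_\theta(t),$$
and let $P_x:T_xM\to T_{\pi(x)}M$ be parallel transport along it. For $x\in K$ set $\pi(x)=x$, $u(x)=0\in T_xM$ and $P_x=\mathrm{id}$.

By uniqueness and compactness, $u$, $\pi$ and $P$ are continuous on $M_1$, and $e$ is continuous on $M_1\setminus K$. The maps $x\mapsto\exp(\lambda u(x))$, $0\le\lambda\le1$, show that $K$ is a deformation retract of $A$ and of the tube $\Omega=\{f\le\varepsilon/2\}$.

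We need a standard semiconcavity estimate (cf. [12]). Work in a small chart about a point outside $K$. Let $|\cdot|$ be the coordinate norm and $\hat e(x)$ the covector dual to $e(x)$. For $x\in M_1$ in this chart, let $b$ be the point of the segment to $x$ at a small fixed distance from $x$. The function $f(b)+d(b,\cdot)$ majorizes $f$, agrees with $f$ at $x$, and has uniformly bounded second derivatives in the chart. Hence there is a constant $c$ such that, for all $z$ and all $x\in M_1$ in the chart,
$$f(z)\le f(x)+\hat e(x)(z-x)+c|z-x|^2.\tag{3.3}$$
Exchanging $x$ and $z$ and using the continuity of $e$, we obtain
$$f(z)=f(x)+\hat e(x)(z-x)+o(|z-x|)\quad\text{as }z\to x\text{ in }M_1.\tag{3.4}$$
In particular, $f$ is $C^1$ on $\{0<f<\varepsilon\}$ with gradient $e$. So $\Omega$ is a compact $C^1$ manifold with boundary, and $\theta\mapsto\gamma_\theta(\varepsilon/2)$ identifies $S$ with $\partial\Omega$. The Euler characteristics $\chi(A)=\chi(K)=\chi(\Omega)$ are thus well defined.

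Consider the closed set
$$D=\{(\theta,t)\in S\times[0,\infty):\gamma_\theta(t)\in A,\ f(\gamma_\theta(t))=t\}.$$
By (b), for each $\theta\in S$ there is $\rho(\theta)\in[0,\infty]$ such that $(\theta,t)\in D$ exactly when $t\le\rho(\theta)$. For $(\theta,t)\in D$ and $x=\gamma_\theta(t)$, define the closed convex cone
$$C(\theta,t)=\{\xi\in P_xN_A(x):\langle\xi,\theta\rangle\ge0\}.$$
If $t>0$, then $-e(x)\in T_A(x)$, and so $C(\theta,t)=P_xN_A(x)$. If $A$ is regular, then $C$ has closed graph.

We shall use the following observation twice.

**Lemma 3.1.** *Let $\theta\in S$ be based at $p$, let $t\ge0$, and let $\zeta\in N_A(p)$ be orthogonal to $\theta$. If $\|t\theta+\zeta\|<\varepsilon$ and $\exp_p(t\theta+\zeta)\in A$, then $\zeta=0$.*

**Proof.** Since $N_A(p)\subseteq N_K(p)$, the vector $w=t\theta+\zeta$ belongs to $N_K(p)$. We may assume $w\ne0$. By (a), the geodesic $\exp_p(\lambda w)$, $0\le\lambda\le1$, is a reparametrized segment, and by (b) it lies in $A$. Hence $w\in T_A(p)$ and $\|\zeta\|^2=\langle\zeta,w\rangle\le0$. □

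The next theorem concerns the last point of a maximal segment in $A$. This point is allowed to be a conjugate or focal point.

**Theorem 3.1.** *Let $A$ be regular with weak core $K$, and let $\theta\in S$ satisfy $\rho:=\rho(\theta)<\infty$. Then $C(\theta,\rho)$ is not a linear subspace.*

**Proof.** *Case 1: $\rho=0$.* Let $\theta$ be based at $p$, and suppose that $L=C(\theta,0)$ is a subspace. Then $L\perp\theta$, and consequently $\langle\xi,\theta\rangle\le0$ for every $\xi\in N_A(p)$.

Let $F$ be the restriction of $\exp_p$ to $\mathbb R\theta\oplus L$. A vector of $N_A(p)$ orthogonal to $\mathbb R\theta\oplus L$ lies in $L$, and so is zero. By Lemma 2.1, $\theta$ is tangent to $F^{-1}(A)$ at $0$. Thus $\exp_p(t\theta+\zeta)\in A$ for some $t>0$ and $\zeta\in L$ with $\|t\theta+\zeta\|<\varepsilon$. Lemma 3.1 gives $\zeta=0$. Hence $(\theta,t)\in D$, contrary to $\rho=0$.

*Case 2: $\rho>0$.* Put $y=\gamma_\theta(\rho)$. For small $\delta\in(0,\rho)$, let $a=a_\delta$ maximize
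$$x\mapsto f(x)-\frac{d^2(x,y)}{2\delta}$$
over $A$. A maximizer exists because $f$ is 1-Lipschitz and $M$ is complete. Comparison with $x=y$ gives $f(a)\ge\rho$ and $d(a,y)\le2\delta$. By (3.4) and maximality,
$$\xi_\delta:=\delta e(a)+\exp_a^{-1}y\in N_A(a).$$
The point $b=\exp_a(-\delta e(a))$ lies on the segment to $a$, and hence in $A$.

If $\xi_\delta=0$, then $b=y$. The segment to $a$ then prolongs the unique segment to $y$, so $(\theta,\rho+\delta)\in D$, which is impossible. Thus $\xi_\delta\ne0$. Along a sequence $\delta\to0$, the vectors $\xi_\delta/\|\xi_\delta\|$ converge to a unit vector $\eta$, and $\eta\in N_A(y)$ by regularity.

The map $G=\exp_y^{-1}\circ\exp$ is smooth near the zero vector $0_y\in TM$, and its derivative along the fiber at $0_y$ is the identity. With $w_\delta=\exp_a^{-1}y$, we have $G(w_\delta)=0$ and $G(w_\delta-\xi_\delta)=\exp_y^{-1}b$. Both $w_\delta$ and $\xi_\delta$ tend to $0_y$. Integrating the fiber derivative between $w_\delta$ and $w_\delta-\xi_\delta$ gives
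$$\|\xi_\delta\|^{-1}\exp_y^{-1}b\to-\eta.$$
Hence $-\eta\in T_A(y)$, and so $-\eta\notin N_A(y)$. Therefore $N_A(y)$ is not a subspace. □

**Lemma 3.2.** *Let $A$ be regular with weak core $K$, let $\theta\in S$, and let $0\le t_0<\rho(\theta)$. Then the cones $C(t)=C(\theta,t)$ satisfy (C1) or (C2) on some compact interval that is a neighborhood of $t_0$ in $[0,\rho(\theta))$.*

**Proof.** *Case 1: $t_0>0$.* Work in a small chart about $\gamma_\theta(t_0)$. Let $s\le t$ be close to $t_0$, and put $y=\gamma_\theta(t)$. The constants below do not depend on $s$ or $t$.

For a small fixed $r>0$, the function $t+r-d(\gamma_\theta(t+r),\cdot)$ minorizes $f$ and agrees with it at $y$. Enlarging $c$ if necessary, we get
$$f(z)\ge f(y)+\hat e(y)(z-y)-c|z-y|^2.$$
Let $x\in A$ be near $y$. Use (3.3) at $x$ to bound $f(z)$, and at $y$ to bound $f(x)$. This yields
$$(\hat e(y)-\hat e(x))(z-x)\le c\,(|z-y|^2+|z-x|^2+|x-y|^2).$$
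Letting $z$ range over the sphere $|z-x|=|x-y|$, we find $|\hat e(x)-\hat e(y)|\le6c|x-y|$.

Put $h=t-s$ and $\Phi(x)=\exp_x(-he(x))$. Then $\Phi$ maps the points of $A$ near $y$ into $A$, and $\Phi(y)=\gamma_\theta(s)$. In coordinates, $\exp_x(-hw)-x$ is $h$ times a smooth function of $(h,x,w)$. Therefore
$$|\Phi(x)-\Phi(y)-(x-y)|\le c'h|x-y|.$$
It follows that each $w\in T_A(y)$ lies within coordinate distance $c'h|w|$ of $T_A(\gamma_\theta(s))$.

Parallel transport from $y$ to $\gamma_\theta(s)$ differs from the identity by $O(h)$. So, when $s$ and $t$ are close enough to $t_0$,
$$\langle\xi,w\rangle\le\tfrac12\|w\|\quad\text{for each unit }\xi\in C(s)\text{ and each }w\in P_yT_A(y).$$
Take for $w$ the difference between $\xi$ and its nearest point in $C(t)$. It lies in the polar of $C(t)$, which is $P_yT_A(y)$ by Lemma 2.1(i), and $\langle\xi,w\rangle=\|w\|^2$. Hence $\|w\|\le\frac12$, which is (C1).

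*Case 2: $t_0=0$.* Let $\theta$ be based at $p$. Since $\rho(\theta)>0$, we have $\theta\in T_A(p)$, and so $C(0)=N_A(p)\cap\theta^\perp$. Let $L$ be the span of $C(0)$. For small $t\ge0$ define
$$F_t:L\to M,\quad F_t(\zeta)=\exp_p(t\theta+\zeta),\qquad B_t=F_t^{-1}(A),\qquad J_t=P_{\gamma_\theta(t)}\,dF_t(0).$$
As $t\to0$, the adjoint $J_t^*$ tends to the orthogonal projection onto $L$. Since $C$ has closed graph, there are numbers $\omega(t)\to0$, with $\omega(0)=0$, such that
$$\operatorname{dist}(\xi,C(0))+\|\xi-J_t^*\xi\|\le\omega(t)\|\xi\|\quad\text{for each }\xi\in C(t).\tag{3.5}$$
For small $t$, Lemma 2.1(ii) now shows that $B_t$ is regular at $0$ with normal cone $J_t^*C(t)$. By Lemma 3.1,
$$0\text{ is an isolated point of }B_t\cap C(0).\tag{3.6}$$

Suppose first that $C(0)=L$. Then $0$ is isolated in $B_t$, so $J_t^*C(t)=L$. Given a unit $\xi\in C(s)$, choose $\eta\in C(t)$ such that $J_t^*\eta$ is the projection of $\xi$ onto $L$. By (3.5),
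$$\|\xi-\eta\|\le\omega(s)+\frac{\omega(t)}{1-\omega(t)}.$$
So (C1) holds near $0$.

Suppose next that $C(0)\ne L$. The interior $Q$ of $C(0)$ in $L$ is a nonempty open cone not containing $0$, and (3.6) gives $T_{B_t}(0)\cap Q=\emptyset$. If (C2) fails on every neighborhood of $0$, there are $t_k\downarrow0$ for which $C(t_k)$ is a subspace. After passing to a subsequence, the subspaces $L_k=J_{t_k}^*C(t_k)$ converge to a subspace $L_\infty$, and $L_\infty\subseteq C(0)$ by (3.5).

Then $Q+L_\infty=Q$, so $Q$ meets $L_\infty^\perp$, where orthogonal complements are taken in $L$. Since $Q$ is open, it meets $L_k^\perp$ for large $k$. But $L_k^\perp=T_{B_{t_k}}(0)$ by Lemma 2.1(i), a contradiction. □

Now fix $R>0$. For $(\theta,t)\in D$ with $t\le R$, put
$$C_R(\theta,t)=\begin{cases}C(\theta,t),&t<R,\\ C(\theta,R)+[0,\infty)\theta,&t=R,\end{cases}$$
and define
$$Z=\{(\theta,t,\xi):(\theta,t)\in D,\ t\le R,\ \xi\in C_R(\theta,t),\ \|\xi\|=1\}.$$
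Note that $\langle\xi,\theta\rangle\ge0$ on $Z$.

**Theorem 3.2.** *Let $A$ be regular with weak core $K$. Then $Z$ is compact, and every fiber of the projection $Z\to S$ is acyclic.*

**Proof.** For $\xi\in C(\theta,R)$ and $\lambda\ge0$, we have $\|\xi+\lambda\theta\|^2\ge\|\xi\|^2+\lambda^2$. Since $C$ has closed graph, it follows that $C_R$ has closed graph. Thus $Z$ is compact.

Fix $\theta\in S$ and put $\tau=\min\{\rho(\theta),R\}$. For $I\subseteq[0,\tau]$, let $Z_I$ be the part of the fiber over $\theta$ where $t\in I$.

The cone $C_R(\theta,\tau)$ is not a subspace. If $\tau<R$, this is Theorem 3.1. If $\tau=R$, the cone contains $\theta$ but not $-\theta$. By Lemma 2.3(i), $Z_{\{\tau\}}$ is acyclic. This settles the case $\tau=0$.

Let $0<s<\tau$. By Lemma 3.2 and compactness, $[0,s]$ can be divided into finitely many intervals $[a,b]$, on each of which (C1) or (C2) holds. For each of them, Lemmas 2.2(ii) and 2.3(ii) give
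$$H^*(Z_{[a,\tau]},Z_{[b,\tau]})\cong H^*(Z_{[a,b]},Z_{\{b\}})=0.$$
Hence the restriction $H^*(Z_{[0,\tau]})\to H^*(Z_{[s,\tau]})$ is an isomorphism. Letting $s\uparrow\tau$ and using Lemma 2.2(iii), we conclude that $H^*(Z_{[0,\tau]})\cong H^*(Z_{\{\tau\}})$. □

## 4. Existence and uniqueness results

Two examples show what has to be assumed. In the first, a set with an interior weak pole fails to be regular, and even (3.1) has no solution.

**Example 4.1.** Let $A=\{x\in[-1,1]^3:\min\{x_1,x_2\}\le0\}\subset\mathbb R^3$. The point $(-\frac12,-\frac12,0)$ is a weak pole. Define $V$ by
$$-V(x)=(1+2x_3,\ 1-2x_3,\ x_3-2x_1+2x_2).$$
Suppose that $x$ solves (3.1). The data are invariant under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$, so we may assume $x_1\le0$. Then $x$ also solves the problem on the box $[-1,0]\times[-1,1]^2$.

If $x_3<\frac12$, we obtain successively $x_2=1$ and $x_3=1$, a contradiction. So $x_3\ge\frac12$, and hence $x_1=0$. If $x_3>\frac12$, we obtain $x_2=-1$ and $x_3=-1$, again a contradiction. Thus $x_3=\frac12$ and $x=(0,-\frac14,\frac12)$. But $A$ contains a line segment from this point in the direction $w=(1,0,0)$, and $\langle V(x),w\rangle=-2$. So there is no solution.

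In the second example the set is regular and $\chi(A)=1$, but (3.2) has no solution. It is a surface version of the familiar example of two tangent circles in the theory of equilibria.

**Example 4.2.** Let $A\subset\mathbb R^3$ be the horn torus, parametrized by
$$((1-\cos\varphi)\cos\psi,\ (1-\cos\varphi)\sin\psi,\ \sin\varphi).$$
It is a sphere with two points identified, so $\chi(A)=1$. It is smooth away from the origin. At the origin its tangent cone is the vertical axis, and all limits of normals are horizontal. Hence $A$ is regular. The unit field $V=(\sin\varphi\cos\psi,\sin\varphi\sin\psi,\cos\varphi)$ is continuous on $A$ and satisfies $-V(x)\in T_A(x)$ everywhere. So (3.2) has no solution.

For a set $A$ with weak core $K$, we keep the notation of Section 3 and write $A_R=\{x\in A:f(x)\le R\}$. All our existence results follow from the next alternative, which is of Leray–Schauder type.

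**Theorem 4.1.** *Let $A$ be a closed regular set with a weak core $K$ such that $\chi(K)\ne0$. Let $V$ be an admissible field on $A$, and let $R>0$. Then there are $x\in A_R$ and $v\in V(x)$ such that either*

(i) *$-v\in N_A(x)$, or*

(ii) *$f(x)=R$ and $-v-\lambda e(x)\in N_A(x)$ for some $\lambda>0$.*

**Proof.** Suppose that no such pair exists. Consider the compact spaces
$$X=\{(x,v):x\in A_R,\ v\in V(x)\},\qquad Y=\{(\theta,t,\xi,v):(\theta,t,\xi)\in Z,\ v\in V(\gamma_\theta(t))\},$$
and the maps $\pi_X:X\to K$, $q:Y\to S$ and $j:Y\to X$ given by
$$\pi_X(x,v)=\pi(x),\qquad q(\theta,t,\xi,v)=\theta,\qquad j(\theta,t,\xi,v)=(\gamma_\theta(t),v).$$
For $p\in K$, the map $u$ takes $A_R\cap\pi^{-1}(p)$ homeomorphically onto a compact star-shaped subset of $T_pM$. Since $V$ has acyclic values, Lemma 2.2(i) shows that the fibers of $\pi_X$ are acyclic. In the same way, Theorem 3.2 shows that the fibers of $q$ are acyclic. Therefore
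$$\pi_X^*\text{ and }q^*\text{ are isomorphisms.}\tag{4.1}$$

Let $\mathbb D$ and $\mathbb S$ be the unit disc and unit sphere bundles of $E=TM|_K$, and let $\sigma:\mathbb S\to K$ be the projection. Define
$$\iota:(\Omega,\partial\Omega)\to(\mathbb D,\mathbb S),\qquad\iota(x)=2u(x)/\varepsilon.$$
Under the identification of $\partial\Omega$ with $S$, its restriction to the boundary is the inclusion $\iota_0:S\to\mathbb S$.

Since (i) never holds, $v\ne0$ on $X$. So $h(x,v)=P_xv/\|v\|$ defines a continuous map $h:X\to\mathbb S$ with $\sigma h=\pi_X$. Define also $g:Y\to\mathbb S$ by $g(\theta,t,\xi,v)=\xi$.

At each point of $Y$, the values of $\iota_0q$, $g$ and $hj$ lie in the same fiber of $\mathbb S$. The first two are not antipodal, because $\langle\xi,\theta\rangle\ge0$. Neither are the last two, because $-P_xv\in C_R(\theta,t)$ with $x=\gamma_\theta(t)$ would give (i) or (ii). Normalized linear interpolation therefore gives a fiberwise homotopy
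$$\iota_0q\simeq hj.\tag{4.2}$$

From now on we use only (4.1), (4.2) and the isomorphism $P:T\Omega\to\pi^*E$. We may assume that $E$, and hence $\Omega$, is oriented. Indeed, all the above spaces, maps and homotopies lie over $K$ and can be pulled back to the orientation double cover of $E$. This leaves the fibers of $\pi_X$ and $q$ unchanged and doubles $\chi(\Omega)$.

The set $K$ is a retract of $\Omega$, so Čech and singular cohomology agree for $K$, $\mathbb D$ and $\mathbb S$. Let $U\in H^n(\mathbb D,\mathbb S)$ be the Thom class [13]. Under $P$, the map $\iota$ corresponds to a continuous vector field on $\Omega$ that equals the outward unit normal on $\partial\Omega$. By the Poincaré–Hopf theorem,
$$\langle\iota^*U,[\Omega,\partial\Omega]\rangle=\chi(\Omega)\ne0.\tag{4.3}$$

On the other hand, $h^*\sigma^*=\pi_X^*$ is injective, so the restriction $H^*(\mathbb D)\to H^*(\mathbb S)$ is injective. By exactness, $U=\Delta\alpha$ for some $\alpha\in H^{n-1}(\mathbb S)$, where $\Delta$ denotes the connecting homomorphism.

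By (4.1), $h^*\alpha=\pi_X^*\beta$ for some $\beta\in H^{n-1}(K)$. Replacing $\alpha$ by $\alpha-\sigma^*\beta$ does not change $\Delta\alpha$, so we may assume that $h^*\alpha=0$. Now (4.2) gives $q^*\iota_0^*\alpha=j^*h^*\alpha=0$, and (4.1) gives $\iota_0^*\alpha=0$. Hence $\iota^*U=\Delta\iota_0^*\alpha=0$, contradicting (4.3). □

**Theorem 4.2.** *Let $A$ be a compact regular set with a weak core, and suppose that $\chi(A)\ne0$. Then, for every admissible field $V$ on $A$, problem (3.2), and hence problem (3.1), has a solution.*

**Proof.** Apply Theorem 4.1 with $R>\max_Af$, which excludes (ii), and use Proposition 3.1. □

Taking a one-point core gives the following corollary. By Proposition 3.1, it contains [2, Theorem 4.2].

**Corollary 4.1.** *Let $A$ be a compact regular set with a weak pole. Then (3.2) and (3.1) are solvable for every admissible field, and in particular for every continuous vector field.*

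The next example shows that this corollary covers sets outside the scope of the results for L-retracts.

**Example 4.3.** Let $\kappa:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$, and with zero set $[-1,\infty)$. Put $m(a,z)=a^2+\kappa(z)(1-a^2)$ and
$$A_0=\{(a,\ s\,m(a,z),\ z):0\le a\le1,\ |s|\le1,\ z\le\sqrt a+2s^2\}\subset\mathbb R^3.$$
This set is closed and is mapped into itself by downward translations. The map $\Psi(a,y,z)=(a,y,1)/(4-z)$ is a diffeomorphism of $\{z<4\}$ onto the open upper half-space. It takes downward half-lines to line segments ending at the origin. Thus
$$A=\Psi(A_0)\cup\{0\}$$
is compact and has the weak pole $0$. Near $0$ it coincides with the convex cone over $[0,1]\times[-1,1]\times\{1\}$. To prove that $A$ is regular, it therefore suffices to treat $A_0$.

Off the line segment $\Sigma=\{(0,0,z):-1\le z\le2\}$, we have $m>0$, and $(a,s,z)$ are local coordinates. There $A_0$ is given by smooth inequalities whose active gradients are independent, since the last constraint is active only where $a>0$. So $A_0$ is regular off $\Sigma$. At such points with $a<1$, every normal has the form
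$$\alpha\,(-s\,\partial_am,\ 1,\ -s\,\partial_zm)+\beta\,(-1,\ 0,\ 2\sqrt a),\qquad\alpha\in\mathbb R,\ \beta\ge0.$$
Since $dm=0$ on $\Sigma$, the two displayed vectors tend to $(0,1,0)$ and $(-1,0,0)$ as the point approaches $\Sigma$. All limits of these normals thus lie in $N_0=\{\xi:\xi_1\le0,\ \xi_3=0\}$.

At $(0,0,z)\in\Sigma$, the tangent cone lies in $\{w:w_1\ge0,\ w_2=0\}$ and contains $(0,0,-1)$. The curves $(a,a^2,z)$ and $(a,a^2,z+\sqrt a)$ show that it also contains $(1,0,0)$ and $(0,0,1)$. Hence the normal cone there is $N_0$. So $A$ is regular, and Corollary 4.1 applies.

However, $A$ is not an L-retract. The points $p_a^\pm=(a,\pm a^2,2+\sqrt a)$ are at distance $2a^2$. Since $z\le2$ on $A_0\cap\{y=0\}$, every path joining them in $A_0$ has diameter at least $\sqrt a$. An L-retraction would map the line segment between $\Psi(p_a^-)$ and $\Psi(p_a^+)$ to a path in $A$ of diameter $O(a^2)$. As $\Psi$ is bi-Lipschitz near $(0,0,2)$, this is impossible for small $a$.

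In fact, continuous small descent steps need not exist on such sets. For $V=(0,0,-1)$, the arc $\Lambda=\{p_a^\pm:0\le a\le\frac12\}$ contains no solution of (3.2) on $A_0$. Yet any continuous $g:\Lambda\to A_0$ with $\langle V,g(x)-x\rangle<0$ on $\Lambda$ has its image in $\{z>2\}$, and hence on one side of $\{y=0\}$. So $g$ moves an endpoint of $\Lambda$ by more than $\frac14$.

When the core is a connected submanifold without boundary, the condition on the Euler characteristic is also necessary.

**Proposition 4.1.** *Suppose that $A$ has a weak core $K$ that is a connected smooth submanifold without boundary, with $\chi(K)=0$. Then there is a continuous vector field on $A$ for which (3.2) has no solution.*

**Proof.** By Hopf's theorem, $K$ carries a nowhere vanishing continuous tangent field $V_0$. Put
$$V(x)=P_x^{-1}\big(V_0(\pi(x))+u(x)\big).$$
For $x\in K$, the nonzero vector $-V(x)$ is tangent to $A$, and so is not normal. For $x\notin K$, we have $-e(x)\in T_A(x)$ and $\langle V(x),e(x)\rangle=f(x)>0$. So again $-V(x)\notin N_A(x)$. □

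We turn to sets that need not be bounded.

**Theorem 4.3.** *Let $A$ be a closed regular set with a weak core $K$ such that $\chi(K)\ne0$, and let $V$ be admissible. Suppose that there is $R>0$ with the following property: for each $x\in A$ with $f(x)=R$ and each $v\in V(x)$, some $w\in T_A(x)$ satisfies*
$$\langle e(x),w\rangle<0\quad\text{and}\quad\langle v,w\rangle\le0.\tag{4.4}$$
*Then (3.2), and hence (3.1), has a solution in $A_R$. This applies in particular if $\langle v,e(x)\rangle\ge0$ for all such $x$ and $v$.*

**Proof.** For $\lambda>0$, (4.4) gives $\langle-v-\lambda e(x),w\rangle>0$. This excludes alternative (ii) of Theorem 4.1. For the last assertion, take $w=-e(x)$. □

Let $o$ be a weak pole of $A$, and let $\gamma_{ox}:[0,1]\to A$ be the minimal geodesic from $o$ to $x$. The *coerciveness condition* of [2,3], in the form recalled in [4, Remark 2.3], is equivalent to
$$\inf_{v\in V(x),\,v_o\in V(o)}\frac{\langle v,\dot\gamma_{ox}(1)\rangle-\langle v_o,\dot\gamma_{ox}(0)\rangle}{d(o,x)}\to+\infty\quad\text{as }d(o,x)\to\infty,\ x\in A.\tag{4.5}$$
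Formula (4.13) of [2] is printed with the opposite sign; (4.5) is the version implied by strong monotonicity.

**Corollary 4.2.** *Let $A$ be a closed regular set with a weak pole $o$, and let $V$ be an admissible field satisfying (4.5). Then (3.2) and (3.1) have a solution.*

**Proof.** Take $K=\{o\}$. Since $V(o)$ is bounded, (4.5) implies that $\langle v,e(x)\rangle\ge0$ for all $v\in V(x)$ when $d(o,x)$ is large. Apply Theorem 4.3. □

Finally, recall from [2] that $A$ is *weakly convex* if any two of its points are joined by a minimal geodesic lying in $A$. A single-valued field $V$ is *strongly monotone* if there is $\mu>0$ such that
$$\langle V(y),\dot\gamma(1)\rangle-\langle V(x),\dot\gamma(0)\rangle\ge\mu\,d^2(x,y)\quad\text{for all }x,y\in A\text{ and }\gamma\in\Gamma^A_{x,y}.\tag{4.6}$$
The following corollary extends [2, Corollary 4.3] and needs no curvature assumption.

**Corollary 4.3.** *Let $A$ be a closed regular set with a weak pole, and let $V$ be a continuous, strongly monotone vector field on $A$. Then (3.2) and (3.1) have a solution. If $A$ is also weakly convex, the solution is unique.*

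**Proof.** Since (4.6) implies (4.5), existence follows from Corollary 4.2. For uniqueness we argue as in [2, Theorem 4.5]. If $x$ and $y$ solve (3.1), choose $\gamma\in\Gamma^A_{x,y}$. The left side of (4.6) is then nonpositive, so $x=y$. □
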